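# Exact Locally Convex/Concave Regression Has No Polynomial Algorithm under the Nonuniform Exponential Time Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Locally monotonic regression restricts the signs of the first differences of a signal, and it can be computed in polynomial time. We show that, under the nonuniform Exponential Time Hypothesis, this fails for every higher order of differences, beginning with locally convex/concave regression. For equally spaced samples and the ordinary Euclidean metric, no exact algorithm runs in time $I^{o(\log I)}$ on inputs of $I$ bits. At a large fixed degree $\alpha$, the exponent of any polynomial algorithm must be $\Omega(\log\alpha)$. If bounded integer weights are allowed, the problem is NP-complete at every large fixed degree, and at every degree $\alpha\ge8$ in the convex/concave case.

## I. INTRODUCTION

A signal is locally monotonic (lomo) of degree $\alpha$ if it is monotonic on any $\alpha$ consecutive samples. A lomo regression is a nearest such signal [1]. The first algorithms for it were exponential. De la Vega and Restrepo [2] proved that only segments shorter than $2(\alpha-1)$ have to be flattened, and used this to reduce the cost at degree 3. Sidiropoulos [3] gave a Viterbi algorithm for finite alphabets, and Sidiropoulos and Bro [4] gave polynomial algorithms for real signals of any degree.

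Local monotonicity requires every peak to be flat, so it excludes even a slow sinusoid. Restrepo [5] therefore also considered signals that are convex or concave on any $\alpha$ consecutive samples. This is the same restriction, placed on second differences, and it makes sense for differences of any order $r$. We ask for which orders the passage from exponential to polynomial cost is possible.

In order one, a jump separates the values on its two sides. Each maximal flat of a regression carries the mean of its own samples, so a shortest path through the $O(n^2)$ segments, marked with their direction of entry, finds a regression. This works with weights too.

In higher orders, neighbouring pieces remain coupled, and we show that the coupling can carry a running sum along the signal (Theorem 1). Under the nonuniform Exponential Time Hypothesis, it follows that order one is the only order with an exact algorithm that is polynomial uniformly in the degree (Theorem 2). With bounded weights and a sufficiently large fixed degree, we obtain NP-completeness (Theorem 3).

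Writing Subset Sum as a sum of squares along a chain is a standard device; see [6] for a recent use. Banded quadratic problems with indicator variables are also known to be NP-hard; see [7]. In those problems the reduction chooses the quadratic form. In Theorem 2 the form is the Euclidean one, the constraint is the same in every window, and only the signal can be chosen. We know of no earlier hardness result for this problem.

## II. BASIC RESULTS

Fix an order $r\ge2$. A signal is a real sequence indexed by finitely many consecutive integers. Its $r$-th differences are
$$D_iy=\sum_{j=0}^r(-1)^{r-j}\binom rj y_{i-1+j},$$
and $i$ is a *knot* of $y$ if $D_iy\ne0$. The signals without knots form the space $P$ of polynomials of degree less than $r$. Let $\psi_i(t)=\binom{t-i}{r-1}$ for $t\ge i$, and $\psi_i(t)=0$ for $t<i$. Its only knot is $i$, and $D_i\psi_i=1$.

A signal of length $n\ge\alpha$ is *lomo-$(r,\alpha)$* if, in each segment of length $\alpha$, its $r$-th differences are all nonnegative or all nonpositive. Put $k=\alpha-r$. The condition says that there is no *conflict*, that is, no pair $i,j$ with $|i-j|<k$ and $D_iy\,D_jy<0$. Let $\mathcal M$ be the set of these signals.

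Given positive weights $w_t$, put $\langle x,y\rangle=\sum w_tx_ty_t$. Unit weights give the Euclidean metric. A *regression* of $x$ is a nearest point of $\mathcal M$. It is the projection of $x$ on a subspace defined by the vanishing of some differences. For rational input it is therefore rational and of polynomial size. Sizes are counted in bits, logarithms are to base 2, and constants may depend on $r$.

Assume $k\ge6$ and put $N=2k+r-3$. A *cell* consists of samples $0,\dots,N$ with positive rational weights. Its differences are $D_1,\dots,D_{2k-2}$. A *position* is an integer $a$ with $2\le a\le k-3$.

Let $V_a$ be the space of signals on the cell with no knots other than $a$ and $a+k$. Let $V_a^\circ$ be its subspace with $y_0=y_N=0$. Their dimensions are $r+2$ and $r$. Let $h_a(u,v)$ be the signal of least norm in $V_a$ with end values $u,v$. It is linear in $(u,v)$ and orthogonal to $V_a^\circ$. The *form* of the position is
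$$Q_a(u,v)=\|h_a(u,v)\|^2=Au^2+2Cuv+Bv^2 .$$
Note that $Q_a(u,v)\ge w_0u^2+w_Nv^2$. The position *transmits* if $C\ne0$.

The first lemma is a discrete version of the classical sign count for B-splines.

**Lemma 1:** A nonzero signal $\delta$ on a cell that vanishes at both ends and is orthogonal to $P$ has at least three knots. For any $i<j<l$ in $[1,2k-2]$, there is such a signal with exactly these knots, with $D_i\delta<0$, $D_j\delta>0$, $D_l\delta<0$, and with
$$\langle\delta,y\rangle=\sum_{p=1}^{2k-2}Z_p\,D_py\quad\text{for all }y, \tag{1}$$
where $Z_p>0$ for $2\le p\le2k-3$.

**Proof:** Since $\delta\perp P$, equation (1) holds for some $Z\ne0$. Extend $\delta$ and $Z$ by zeros to all integers. Comparing coefficients gives
$$w_t\delta_t=(-1)^r\sum_{j=0}^r(-1)^j\binom rj Z_{t+1-j} \tag{2}$$
for $0\le t\le N$, and the right side vanishes for all other $t$.

Differencing a nonzero finitely supported sequence adds at least one sign change and keeps the sign of its first nonzero term. Suppose the first difference of $Z$ has $s\ge1$ sign changes. By (2), the extended sequence $D\delta$ has at least $s+2r-1$ sign changes, hence at least $2r+1$ nonzero terms. Outside $[1,2k-2]$, it can be nonzero only at the $r-1$ indices $2-r,\dots,0$ and the $r-1$ indices $2k-1,\dots,N$. So $\delta$ has at least three knots.

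The signals with knots among $i,j,l$ form a space of dimension $r+3$. We impose $r+2$ linear conditions, so a nonzero $\delta$ exists. For this $\delta$ the count is tight: $s=1$, and all $2r+1$ terms are nonzero and alternate in sign.

After replacing $\delta$ by $-\delta$ if necessary, $Z$ rises and then falls. It is thus positive on an interval and zero elsewhere. The extreme terms of $D\delta$ are $\delta_1$ and $\pm\delta_{N-1}$, so these are nonzero. Since $\delta_0=\delta_N=0$, equation (2) shows that the interval is $[2,2k-3]$. Finally, the first term of $D\delta$ has sign $(-1)^r$, and $D_i\delta$ is the $r$-th nonzero term. Hence $D_i\delta<0$. ∎

For positions $a<b$, consider the signals of $V_a+V_b$ with
$$D_ay\ge0,\quad D_by\ge0,\quad D_{a+k}y\le0,\quad D_{b+k}y\le0 .$$
The only possible conflict is between $b$ and $a+k$. The signals without conflict therefore form two convex cones: $K_a$, on which $D_by=0$, and $K_b$, on which $D_{a+k}y=0$. We call such a cell a *switch*. A cell with a single position $a$ is *rigid*, and its cone is $K_a=\{y\in V_a: D_ay\ge0\ge D_{a+k}y\}$.

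The next lemma shows that the data can add any affine function to the cost of each state of a switch.

**Lemma 2:** Let a switch, rational affine functions $\ell_a,\ell_b$ of $(u,v)$, and an integer $R>0$ be given. There are a linear functional $\xi$ and a number $\gamma$ such that, for $c\in\{a,b\}$ and $|u|,|v|\le R$,
$$\min\{\|y\|^2-2\xi(y):\ y\in K_c,\ y_0=u,\ y_N=v\}=Q_c(u,v)+\ell_c(u,v)+\gamma. \tag{3}$$
The same holds for a rigid cell, with $\ell_a=0$. Both $\xi$ and $\gamma$ can be computed in time polynomial in the size of the data and the number of bits of accuracy.

**Proof:** Let $\varphi_i$ be $\psi_i$ minus the linear signal with the same end values. For a rigid cell, take $\xi=T\langle\varphi_a-\varphi_{a+k},\cdot\rangle$. The minimizer over $V_a$ is $h_a(u,v)+T(\varphi_a-\varphi_{a+k})$. It lies in $K_a$ for large $T$, which gives (3).

For a switch, take $\delta'$ and $\delta''$ from Lemma 1, with knots $(a,b,b+k)$ and $(a,a+k,b+k)$ respectively. For $0\le\tau\le1$, put $\delta=(1-\tau)\delta'+\tau\delta''$. It satisfies (1), with $Z$ positive at all four indices, uniformly in $\tau$. Define
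$$y^a=-(D_a\delta)\varphi_a-(D_{a+k}\delta)\varphi_{a+k}\in V_a^\circ,\qquad y^b=y^a+\delta\in V_b^\circ .$$
For $0<\tau<1$ and both values of $c$, we have $D_cy^c>0>D_{c+k}y^c$. Put
$$\xi_\tau(y)=\langle y^a,y\rangle+Z_bD_by+Z_{b+k}D_{b+k}y .$$
By (1), on $V_a+V_b$ we also have
$$\xi_\tau(y)=\langle y^b,y\rangle-Z_aD_ay-Z_{a+k}D_{a+k}y .$$
In particular, $\xi_\tau=\langle y^c,\cdot\rangle$ on $V_c$.

Let $f(\tau)=\|y^b\|^2-\|y^a\|^2$, a polynomial of degree at most two. At $\tau=0$ we have $D_{a+k}y^a=0$, and at $\tau=1$ we have $D_by^b=0$. Hence
$$f(0)=\|\delta\|^2+2Z_aD_ay^a>0,\qquad f(1)=2Z_{b+k}D_{b+k}y^b-\|\delta\|^2<0 .$$
Choose a rational $\tau_0\in(0,\frac12)$ with $f(\tau_0)>0>f(1-\tau_0)$.

The four signals $h_c(1,0)$, $h_c(0,1)$ are linearly independent. Indeed, a relation among them gives a signal $p=h_a(u,v)=h_b(u,v)$. It lies in $V_a\cap V_b=P$ and is orthogonal to $V_a^\circ$. By Lemma 1, no nonzero element of $V_a^\circ$ is orthogonal to $P$. Both spaces have dimension $r$, so their pairing is nondegenerate. Thus $p=0$ and $u=v=0$.

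We can therefore choose a functional $\xi'$ such that $-2\xi'(h_c(u,v))$ is the linear part of $\ell_c$ for both $c$. Let $z^c\in V_c^\circ$ represent $\xi'$ on $V_c^\circ$, and put $\xi=\xi'+T\xi_\tau$. Among the signals of $V_c$ with end values $u,v$, the objective in (3) is least at
$$\hat y^c=h_c(u,v)+z^c+Ty^c .$$
Its value there is $Q_c(u,v)+\ell_c(u,v)-\ell_c(0,0)-\|z^c+Ty^c\|^2$. The additive constants for $a$ and $b$ agree when
$$\|z^b+Ty^b\|^2-\|z^a+Ty^a\|^2=\ell_a(0,0)-\ell_b(0,0).$$
Divided by $T^2$, this reads $f(\tau)+O(1/T)=0$. For large $T$ it has a root in $[\tau_0,1-\tau_0]$. Take $\tau$ to be that root, and $\gamma$ to be the common constant.

For large $T$, the signs of the knots of $y^c$ put $\hat y^c$ in $K_c$ whenever $|u|,|v|\le R$. Any signal of $K_a$ with the same end values differs from $\hat y^a$ by an element of $V_a^\circ$ and a nonnegative multiple of $-\varphi_{b+k}$. At $\hat y^a$, the derivative of the objective vanishes on $V_a^\circ$. In the direction $-\varphi_{b+k}$ it is $2TZ_{b+k}+O(1)>0$. By convexity, $\hat y^a$ is the minimizer over $K_a$. For $K_b$ the extra direction is $\varphi_a$, and the derivative is $2TZ_a+O(1)>0$. This proves (3).

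The $O$-terms are uniform in $\tau,u,v$. Their bounds, and the positive margins used above, come from rational linear algebra on the data and from the quadratic $f$. So $\tau_0$ and $T$ can be taken of polynomial size. Finally, $\tau$ is a root of a rational polynomial of degree at most two, and can be approximated in polynomial time. ∎

We join cells by identifying the last sample of one with the first sample of the next, and adding the two weights. The end samples of cells are called *junctions*.

A *block* is a sequence of joined cells together with two different *words*, numbered $\sigma=0,1$. Each word assigns a transmitting position to every cell. The form of a word is the sum of the forms of its cells, minimized over the values at the inner junctions.

**Theorem 1:** Let $m$ blocks be given, with forms $Q_{j,\sigma}$, together with rational affine functions $\ell_{j,\sigma}$ and rational numbers $\omega\ge0$, $\varepsilon>0$. Put
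$$E(\sigma,v)=\omega(v_0^2+v_m^2)+\sum_{j=1}^m(Q_{j,\sigma_j}+\ell_{j,\sigma_j})(v_{j-1},v_j),\qquad \sigma\in\{0,1\}^m,\ v\in\mathbf R^{m+1}.$$
Join the blocks, add $\omega$ to the two end weights, and append a sample of weight 1 at each end. One can compute in polynomial time a rational signal $x$ on these samples and a rational number $\gamma$ such that
$$\bigl|\operatorname{dist}(x,\mathcal M)^2-\gamma-\min E\bigr|\le\varepsilon .$$

**Proof:** A cell is a switch if the two words of its block differ there, and is rigid otherwise. Let $w_*$ be the least weight in any cell.

*Step 1: making the switches of a block agree.* Cut each block into *stages*, each consisting of consecutive cells and containing exactly one switch.

Any affine term for a state of a stage can be produced by an affine term on its switch. To see this, join a rigid cell with form $A'z^2+2C'zv+B'v^2$ to the right of
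$$Au^2+2Cuz+Bz^2+\theta_1u+\theta_2z+\theta_0,$$
and minimize over $z$. The linear coefficients of $u$ and $v$ become $\theta_1-\theta_2C/(B+A')$ and $-\theta_2C'/(B+A')$. Since $C'\ne0$, these are arbitrary, and so is the constant. The same argument applies on the left, and it can be repeated.

Give each stage, in state $\sigma$, its form for word $\sigma$, with $z$ replaced by $z-\sigma H$ at every junction between two stages of the same block. This substitution changes only affine terms. Then add the $u$-term and the constant of $\ell_{j,\sigma}$ to the first stage of block $j$, and the $v$-term to its last stage.

If the stages of every block agree, minimizing over the inner junctions gives $E(\sigma,v)$. If two adjacent stages of a block disagree, their forms contribute at least $w_*(z^2+(z-H)^2)\ge w_*H^2/2$. The added affine terms involve only the $v_j$, and the forms contribute a further $w_*v_j^2$ for each of these. The total is then at least $w_*H^2/2$ minus a number independent of $H$. For a suitable $H$ of polynomial size, the minimum over independent states of all the switches is therefore $\min E$.

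*Step 2: realizing the affine terms.* For each choice of states, the total in Step 1 is a strictly convex quadratic in all the junction values. Its quadratic part is at least $w_*$ times their sum of squares. Hence there is an $R$ of polynomial size such that all the minimizers have coordinates in $(-R,R)$.

Apply Lemma 2 to every cell with this $R$. In the even-numbered cells use the cones $-K_c$; the lemma applies after the substitution $y\mapsto-y$. Write the sum of the resulting functionals as $\langle x^0,\cdot\rangle$.

Fix a cone in each cell. The minimum of $\|y\|^2-2\langle x^0,y\rangle$, as a function of the junction values, is convex. By (3), it agrees on the box $[-R,R]$ with the quadratic of Step 1, up to a constant $\gamma_0$ independent of the cones. That quadratic has its minimum inside the box, so the two functions have the same global minimum, up to $\gamma_0$. Thus, over all choices of cones,
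$$\min\bigl(\|y\|^2-2\langle x^0,y\rangle\bigr)=\min E+\gamma_0. \tag{4}$$
Here the two appended samples are unconstrained and take the value zero.

*Step 3: excluding other knots.* Call an index an *anchor* if the samples of its difference do not lie in one cell. There are $r-1$ anchors at each inner junction, and one at each outer junction. Number the junctions from 0, and prescribe the sign $s_i=(-1)^j$ for the anchors at junction $j$. Within a cell, give the indices $1,\dots,k-1$ the sign of the left junction, and $k,\dots,2k-2$ the sign of the right junction.

The anchors nearest to a cell have local indices $0$ and $2k-1$. Hence:

(i) every index lies at distance less than $k$ from some anchor;

(ii) every index at distance less than $k$ from an anchor has the sign of that anchor.

By (ii), indices of opposite signs at distance less than $k$ lie in the same cell.

Let $\mathcal M^*$ consist of the signals that satisfy $s_iD_iy\ge0$ at all non-anchors and have no conflict between non-anchors. Let $\Pi(y)$ be the sum of $s_iD_iy$ over the non-anchors other than the designated indices $c,c+k$ of the cells. It is linear, and nonnegative on $\mathcal M^*$. The signals of $\mathcal M^*$ with $\Pi(y)=0$ are exactly those allowed in (4).

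Choose an integer $\Lambda>3\|x^0\|\max_i\|\psi_i\|$, where $\psi_i$ is now taken on all the samples. Let $y$ minimize
$$\|y\|^2-2\langle x^0,y\rangle+2\Lambda\Pi(y)$$
over $\mathcal M^*$. Comparison with zero gives $\|y\|\le2\|x^0\|$. If a term $s_iD_iy$ of $\Pi(y)$ were positive, a small move in the direction $-s_i\psi_i$ would stay in $\mathcal M^*$. The derivative in that direction is at most $6\|x^0\|\|\psi_i\|-2\Lambda<0$, a contradiction. So $\Pi(y)=0$.

Define $x^1$ by $\langle x^1,\cdot\rangle=\langle x^0,\cdot\rangle-\Lambda\Pi$. We have shown that
$$\operatorname{dist}(x^1,\mathcal M^*)^2=\|x^1\|^2+\gamma_0+\min E .$$

*Step 4: enforcing the signs.* Choose an integer $\Gamma$ larger than every $|D_iy|$ with $\|y\|\le2\|x^1\|$. Put $\zeta=\Gamma\sum s_i\psi_i$, summed over the anchors. For such $y$, the signal $y+\zeta$ has the strict sign $s_i$ at each anchor. By (i) and (ii), $y+\zeta\in\mathcal M$ if and only if $y\in\mathcal M^*$.

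Both $\mathcal M-\zeta$ and $\mathcal M^*$ contain zero, so their points nearest to $x^1$ have norm at most $2\|x^1\|$. Therefore
$$\operatorname{dist}(x^1+\zeta,\mathcal M)=\operatorname{dist}(x^1,\mathcal M^*).$$
Finally, round $x^1+\zeta$ to obtain $x$, and round $\|x^1\|^2+\gamma_0$ to obtain $\gamma$. Distance to a set is 1-Lipschitz, and all magnitudes have polynomially many bits, so polynomial accuracy suffices. ∎

## III. TWO APPLICATIONS

We reduce from Subset Sum. Given nonnegative integers $g_0,\dots,g_m$, it asks whether $\sum_{j=1}^m\sigma_jg_j=g_0$ for some $\sigma\in\{0,1\}^m$.

Both reductions complete squares by the usual Riccati recursion. For a form $Q$ and $q\ge0$, let
$$\rho_Q(q)=\min_u\,[qu^2+Q(u,1)]=B-\frac{C^2}{A+q}>0 .$$
The minimum is attained at the *multiplier* $\lambda=-C/(A+q)$. Successive minimization shows that, for a word, $\rho$ is the composition of the maps of its cells, and $\lambda$ is the product of their multipliers. In particular, $\lambda\ne0$.

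Given forms $Q_1,\dots,Q_m$ of words and a number $q_0\ge0$, put
$$q_j=\rho_{Q_j}(q_{j-1}),\quad c_j=A_j+q_{j-1},\quad \lambda_j=-C_j/c_j,\quad \pi_j=\lambda_1\cdots\lambda_j,\quad\pi_0=1 .$$
For numbers $\beta_j$, take the affine functions
$$\ell_j(u,v)=c_j\bigl[(u-\lambda_jv-\beta_j)^2-(u-\lambda_jv)^2\bigr], \tag{5}$$
and write $e_j=v_{j-1}-\lambda_jv_j-\beta_j$. Since $Q_j=c_j(u-\lambda_jv)^2+q_jv^2-q_{j-1}u^2$, telescoping gives
$$\omega(v_0^2+v_m^2)+\sum_j(Q_j+\ell_j)(v_{j-1},v_j)=(\omega-q_0)v_0^2+\sum_jc_je_j^2+(\omega+q_m)v_m^2 \tag{6}$$
and
$$v_0-\pi_jv_j-\sum_{i\le j}\pi_{i-1}e_i=\sum_{i\le j}\pi_{i-1}\beta_i . \tag{7}$$
If $\omega>q_0$, the minimum of (6) is therefore zero exactly when $\Delta=\sum_j\pi_{j-1}\beta_j$ is zero.

The difficulty is that the two words of a block generally give different values of $q_j$, which destroys the telescoping. With unit weights, we make the discrepancy negligible by counting words. With weights, we remove it exactly.

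Call a cell *uniform* if its weights are $\frac12,1,\dots,1,\frac12$. For $0<s<1$, consider the functions on $[0,2]$ spanned by
$$1,\ t,\ \dots,\ t^{r-1},\ (t-s)_+^{r-1},\ (t-1-s)_+^{r-1}.$$
Let $Q^s(u,v)$ be the least value of $\int_0^2y^2$ over these functions with $y(0)=u$ and $y(2)=v$.

**Lemma 3:** The form $Q^s$ is positive definite, its coefficients are rational functions of $s$, and its cross coefficient never vanishes. For uniform cells, $Q_a/k-Q^{a/k}\to0$ as $k\to\infty$, uniformly for $a\in[k/4,3k/4]$. Consequently there is a rational $\mu\in(0,1)$ such that, for all large $k$ and all such $a$,
$$\mu k(u^2+v^2)\le Q_a(u,v)\le\frac k\mu(u^2+v^2),\qquad |C|\ge\mu k. \tag{8}$$

**Proof:** In any basis, let $W$ be the Gram matrix and $U$ the $2\times(r+2)$ matrix of end values. The matrix of the form is $(UW^{-1}U^T)^{-1}$. For the displayed basis, $W$ and $U$ are polynomial in $s$ and have full rank. This gives positivity and rationality.

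In $V_a$, use the powers of $t/k$, together with $\psi_a$ and $\psi_{a+k}$ multiplied by $(r-1)!/k^{r-1}$. These differ by $O(1/k)$ from the displayed functions at $t/k$, with $s=a/k$. Their Gram matrix divided by $k$ is, up to $O(1/k)$, a Riemann sum for $W$. This gives the convergence.

For the cross coefficient, use the B-splines $b_1,\dots,b_{r+2}$ with $r$-fold knots at $0$ and $2$ and simple knots at $s$ and $1+s$. The end values are then the first and last coefficients. So we must show that the corner entry of $W^{-1}$ is nonzero. Up to sign, its cofactor is
$$\det\Bigl[\int b_ib_{j+1}\Bigr]_{i,j=1}^{r+1}=\int_{t_1<\dots<t_{r+1}}\det[b_i(t_l)]\,\det[b_{j+1}(t_l)]\,dt ,$$
by the Cauchy–Binet formula.

A collocation determinant of B-splines at increasing points is nonnegative, and it is positive when its diagonal entries are positive [8]. Both determinants are thus positive when $t_1\in(0,s)$, $t_2,\dots,t_r\in(s,1+s)$ and $t_{r+1}\in(1+s,2)$. So the integral is positive. Compactness of $[\frac14,\frac34]$ now gives (8). ∎

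The *nonuniform Exponential Time Hypothesis* states that, for some $\delta>0$, 3-SAT on $p$ variables has no Boolean circuits of size $O(2^{\delta p})$. We use it through the sparsification lemma [9] and the usual linear-size reduction to Subset Sum [10]. These give constants $\delta_0,c_0>0$ such that Subset Sum with $g_0+\dots+g_m\le2^{c_0m}$ has no circuits of size $O(2^{\delta_0m})$. We take $c_0$ to be an integer.

**Theorem 2:** Assume the nonuniform Exponential Time Hypothesis, and fix $r\ge2$. Consider exact lomo-$(r,\alpha)$ regression of rational signals under the Euclidean metric, and let $I$ be the size of the input.

(a) If $\alpha$ is part of the input, no algorithm runs in time $I^{o(\log I)}$. In particular, none runs in polynomial time.

(b) There are $\theta>0$ and $\alpha_0$ such that, for each fixed $\alpha\ge\alpha_0$, no algorithm runs in time $O(I^{\theta\log\alpha})$.

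**Proof:** Use uniform cells and $\omega=\frac12$. All the weights in Theorem 1 are then equal to 1. Put
$$G=2^{c_0m},\qquad \nu=\log(2/\mu^2),\qquad \kappa=\lfloor\tfrac14\log k\rfloor,\qquad \eta=\frac{\mu^2}{2(m+2)} .$$
Take $k$ large enough that (8) holds, $\mu k\ge1$, $\kappa\ge4\nu$, and $[k/4,3k/4]$ contains more than $8^\kappa$ integers. This threshold does not depend on $m$.

*Choice of the words.* There are more than $8^{\kappa L}$ words of length $L$ with positions in $[k/4,3k/4]$. Their forms satisfy the two-sided bound in (8). For the lower bound, keep only the end cells; for the upper bound, set the inner junction values to zero. The triples $(A,B,C)$ therefore lie in $[-k/\mu,k/\mu]^3$.

Divide this cube into $8^{\kappa L}$ equal cubes. Two different words fall in the same one, and their forms $Q,Q'$ satisfy
$$|Q(u,v)-Q'(u,v)|\le\frac{4k}{\mu}2^{-\kappa L}(u^2+v^2). \tag{9}$$

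Let block $j$ have such a pair of words, of length $L_j$. With $M_j=L_1+\dots+L_j$ and $\chi=\lceil\log(64mkG^2/(\mu\eta))\rceil$, choose
$$L_j=\bigl\lceil(4\nu M_{j-1}+2\chi)/\kappa\bigr\rceil .$$
Then $\kappa L_j/2\ge2\nu M_{j-1}+\chi$ and $\kappa L_j/2\ge2\nu L_j$. Adding these gives
$$\kappa L_j\ge2\nu M_j+\chi. \tag{10}$$
Also $M_j\le(1+4\nu/\kappa)M_{j-1}+2\chi/\kappa+1$, and $\chi/\kappa=O(m)$. The signal therefore has length
$$n=NM_m+3=O\bigl(km^2e^{4\nu m/\kappa}\bigr). \tag{11}$$
The words depend only on $r$, $k$ and $m$.

*Encoding the instance.* Compute $q_j,c_j,\lambda_j,\pi_j$ from the forms $Q_{j,0}$, starting with $q_0=0$. Then $c_j\ge\mu k\ge1$. At every cell the incoming $q$ lies in $[0,k/\mu]$, so the multiplier of the cell has absolute value at least $\mu^2/2$.

For an upper bound on $\pi_j$, take $v_j=1$ and $v_{i-1}=\lambda_iv_i$ for $i\le j$. Then $v_0=\pi_j$, and
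$$\mu k\pi_j^2\le\sum_{i\le j}Q_{i,0}(v_{i-1},v_i)=q_j\le k/\mu .$$
Thus
$$2^{-\nu M_j}\le|\pi_j|\le1/\mu. \tag{12}$$

Define $\ell_{j,\sigma}$ by (5), with
$$\beta_{j,\sigma}=(\sigma g_j-g_0/m)/\pi_{j-1}.$$
These numbers come from eliminating variables in a rational quadratic form, so their size is polynomial in $n$. We now have $\Delta=\sum_j\sigma_jg_j-g_0$, which is an integer.

Let $E_0(\sigma,v)$ be $E(\sigma,v)$ with each $Q_{j,\sigma_j}$ replaced by $Q_{j,0}$. It is given by (6). Put $X=|v_0|+\sum_j|e_j|+|v_m|$. By the Cauchy–Schwarz inequality, $(X/\mu)^2\le E_0/\eta$. By (7) and (12), $|\Delta|\le X/\mu$ and $|\pi_jv_j|\le X/\mu+G$. Hence
$$E_0\ge\eta\Delta^2,\qquad v_{j-1}^2+v_j^2\le4G^2\,2^{2\nu M_j}(E_0+\eta)/\eta .$$
Combining the second inequality with (9) and (10), and summing over $j$, gives
$$|E-E_0|\le(E_0+\eta)/4\qquad\text{for all }\sigma,v .$$

If the instance has a solution, then $E_0=0$ somewhere, and $\min E\le\eta/4$. If it has none, then $E_0\ge\eta$ everywhere, and $\min E\ge\eta/2$. By Theorem 1 with $\varepsilon=\eta/10$, one regression distinguishes the two cases.

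*The lower bounds.* Given the words, (11) bounds both the time of the reduction and $I$ by
$$(\alpha m)^c\,2^{cm/\log\alpha},$$
where $c$ depends only on $r$. The words can be built into a circuit, and a Turing computation of $T$ steps has circuits of size $O(T^2)$.

For (a), take $\alpha=2^{\lceil\sqrt m\rceil}$. Then $I=2^{O(\sqrt m)}$, and an $I^{o(\log I)}$ algorithm would give circuits of size $2^{o(m)}$.

For (b), take $\theta=\delta_0/(4c)$, and take $\alpha_0$ large enough that also $c/\log\alpha_0\le\delta_0/4$. An $O(I^{\theta\log\alpha})$ algorithm would give circuits of size $m^{O(1)}2^{\delta_0m/2}$. Both conclusions contradict the hypothesis. ∎

We now allow weights.

**Lemma 4:** Suppose that $k$ is sufficiently large, or that $r=2$ and $k\ge6$. There are a block of three cells and a rational $q>0$ such that $\rho(q)=q$ for both words.

**Proof:** We first find two cells, each with two transmitting positions, and rational numbers $p_0\ge p_1>0$. The maps $\rho'_0,\rho'_1$ of the first cell and $\rho''_0,\rho''_1$ of the second are to satisfy
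$$\rho''_0(p_0)=\rho''_1(p_1),\qquad \rho'_0(0)/\rho'_1(0)>p_0/p_1. \tag{13}$$

*Large $k$.* Use uniform cells. The rational function $s\mapsto\rho_{Q^s}(0)$ is positive. It tends to zero as $s\to1$, as the trial function $(t-1-s)_+^{r-1}/(1-s)^{r-1}$ shows. So it is not constant, and it takes different values at two points $s_0,s_1\in(\frac14,\frac34)$. Give the first cell the positions $\lfloor s_0k\rfloor$ and $\lfloor s_1k\rfloor$. With suitable labels, $\rho'_0(0)/\rho'_1(0)$ tends to a limit greater than 1.

Give the second cell the positions $a=\lfloor k/2\rfloor$ and $a+1$. Both forms, divided by $k$, tend to $Q^{1/2}$, whose cross coefficient is nonzero. The equation $\rho_{Q_{a+1}}(p)=\rho_{Q_a}(k)$ therefore has a rational solution with $p/k\to1$. Let $p_0,p_1$ be $p,k$ in decreasing order, and label the positions accordingly. Then (13) holds for large $k$.

*The case $r=2$, $k\ge6$.* A signal of $V_a$ has three straight pieces, each containing an interior sample. The form of each piece has a positive cross coefficient. Eliminating the two knot values gives their product divided by a positive determinant. So every position transmits, whatever the weights. We use the positions 2 and 3 in both cells.

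In the second cell, put weight 1 at the samples $1$, $4$ and $N-1$, and a small rational weight $\epsilon$ elsewhere. For either position, each straight piece has exactly one heavy sample, in its interior. As $\epsilon\to0$, the form therefore tends to $c(u-\lambda v)^2$ for some $c>0$ and $\lambda\ne0$. The range of its map $\rho$ tends to $(0,c\lambda^2)$. For small $\epsilon$ the two ranges share an open interval, and a rational point of that interval gives $p_0,p_1$.

In the first cell, put weight 1 at the samples $k+2$ and $N-1$, and weight $\epsilon'$ elsewhere. For position 2, the values at $k+2$, $N-1$ and $N$ are collinear, so $\rho(0)$ stays bounded away from zero. For position 3, some signal with $y_N=1$ vanishes at both heavy samples, so $\rho(0)=O(\epsilon')$. A small rational $\epsilon'$ gives (13).

*Closing the cycle.* If $p_0>p_1$, increase the last weight of the first cell. This adds the same amount to $\rho'_0(0)$ and $\rho'_1(0)$, so a rational increase makes their ratio $p_0/p_1$. If $p_0=p_1$, use the same position of the first cell in both words. In either case, rescale its weights so that $\rho'_\sigma(0)=p_\sigma$. Both words now carry 0 to the same number after two cells.

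Append a rigid transmitting cell, scaled so that its output $q$ is smaller than the first weight of the first cell. Subtract $q$ from that weight. Both words then carry $q$ to $q$, and they differ at the second cell. ∎

**Theorem 3:** Fix $r\ge2$ and a sufficiently large $\alpha$; for $r=2$, any $\alpha\ge8$ will do. It is NP-complete to decide whether the weighted squared distance from a rational signal to the lomo-$(r,\alpha)$ signals is at most a given rational number. This holds with positive integer weights bounded in terms of $r$ and $\alpha$, and periodic except for two samples at each end.

**Proof:** A regression is a certificate of polynomial size, so the problem is in NP.

For hardness, join $2m$ copies of the block of Lemma 4, and take $q_0=q$ and $\omega=2q$. Every $q_j$ equals $q$, whichever words are chosen. So (5) depends only on the word of block $j$ and on $\beta_j$, and (6) holds for all choices of words. Let $\lambda^{(0)},\lambda^{(1)}$ be the multipliers of the two words. They are nonzero constants, and $\pi_j$ is the product of those chosen in the first $j$ blocks.

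For an integer $H$ and $i=1,\dots,m$, put
$$\beta_{2i-1,\sigma}=\frac{\sigma g_i-g_0/m}{(\lambda^{(0)}\lambda^{(1)})^{i-1}}-(1-\sigma)\lambda^{(\sigma)}H^i,\qquad \beta_{2i,\sigma}=\sigma H^i .$$
If blocks $2i-1$ and $2i$ use the words $\sigma$ and $\sigma'$, their contribution to $\Delta$ is
$$\pi_{2i-2}\left[\frac{\sigma g_i-g_0/m}{(\lambda^{(0)}\lambda^{(1)})^{i-1}}+(\sigma+\sigma'-1)\lambda^{(\sigma)}H^i\right].$$

If $\sigma+\sigma'=1$ in every pair, then $\pi_{2i-2}=(\lambda^{(0)}\lambda^{(1)})^{i-1}$ and $\Delta=\sum_i\sigma_{2i-1}g_i-g_0$.

Otherwise, $\Delta$ is a nonconstant polynomial in $H$. Its leading coefficient has absolute value at least $2^{-O(m)}$, and all its coefficients have absolute value at most $2^{O(m)}(1+\sum_ig_i)$. A single $H$ of polynomial size exceeds the roots of all these polynomials.

With this $H$, $\min E=0$ exactly when the Subset Sum instance has a solution. Otherwise $\min E$ is the positive minimum of a rational quadratic of polynomial size. By Cramer's rule, it is then at least $2^{-d}$, for a computable and polynomially bounded $d$. Apply Theorem 1 with $\varepsilon=2^{-d}/4$ and use the threshold $\gamma+2^{-d}/2$. The weights take values in a fixed finite set of rationals, so clearing denominators completes the proof. ∎

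## IV. CONCLUSION

Under the nonuniform Exponential Time Hypothesis, the polynomial algorithms for lomo regression [2], [4] have no counterpart, valid for all degrees, in any higher order. The construction needs the $r-1$ anchors at each junction, which let the data impose signs while a value still passes from one cell to the next. In order one there are no such anchors. With a single inflection, least-squares convex/concave fitting can be done efficiently [11]; our instances use many inflections and the spacing required between knots of opposite signs.

The results concern exact regression of signals whose samples have many bits. They do not exclude fast approximation, or Viterbi algorithms on small alphabets such as that of [3]. For unit weights we have not proved NP-hardness, and the pigeonhole choice of the words is what makes the reduction nonuniform. Two different words of uniform cells, with transmitting positions and exactly equal forms, would give NP-hardness at their degree by (6) and Theorem 1. We do not know whether such words exist. The convex/concave degrees $4\le\alpha\le7$ remain open even with weights.
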